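# A Persistently Driven Atom in Front of a Mirror Always Forgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir computer must forget its initial state. For an atom in front of a mirror, this property has been derived after replacing the atom by a linear element. We prove it for the saturable atom, with the full quantum field in the feedback loop. Whenever the linear loop is stable, atom and loop forget exponentially in trace norm, uniformly over all drives below any given bound and at any delay. The linear loop fails to be stable only at the dark point, where it traps an excitation. There saturation itself erases the memory, exponentially in the accumulated input energy, and the device forgets exactly when the inputs satisfy $\sum_k|u_k|^2=\infty$. In particular, every nonzero constant drive has a unique attracting steady state, at every mirror position.

## 1 Introduction

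Can an input signal make an atom in front of a mirror remember its initial state forever? Reservoir computing requires that it cannot: the output must become a function of the input history alone. This is the echo-state property [2].

Ehlers et al. [1] proved the atom–mirror reservoir universal in the limit where the atom acts as a linear transducer. They interpret stability of the linear delay loop as the echo-state condition, and they prove fading memory in that limit. Their benchmarks, however, run the saturable atom. For that device they illustrate fading memory numerically, and their comparison with the linear model covers only a finite horizon because no contraction is available (their Secs. S.5 and S.11).

There is reason to doubt that a linear criterion survives saturation. A classical nonlinear node with delayed feedback can become multistable or chaotic when pumped [3]. Simulations of the driven atom show very long-lived Rabi oscillations [4], and persistent oscillations have been reported for a Jaynes–Cummings system with feedback [5].

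The atom's steady state has been computed perturbatively [6] and with matrix product states [7, 8], and its fluorescence has been measured [9]. We know of no proof that this state is unique or attracting at general drive and delay. The usual criteria concern finite-dimensional reservoirs [10, 11] or assume irreducibility of a Markov semigroup [12]. The exact cascade representation [4, 13] adds one copy of the atom per round trip and does not by itself control long times.

In this work we show that the linear criterion holds for the saturable atom under every bounded drive. We also determine what happens at the one point where the criterion fails.

> **Box 1 | The mechanism in plain terms.** A detected photon left the atom either just now or one round trip ago, and the detector cannot tell which. Two simultaneous detections remove the ambiguity. The atom cannot emit twice at once, so one photon came from each moment. Enough such detections steer any state toward a ground-state atom and an empty loop. Two states that can both be steered there cannot remain perfectly distinguishable.

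## 2 Results

### 2.1 Atom and loop as one open system

Let $\sigma=|g\rangle\langle e|$, and let $b(t)$ be the waveguide mode that passes the atom toward the mirror at time $t$, with $[b(t),b^\dagger(t')]=\delta(t-t')$. In the frame of the drive,

$$
H(t)=\Delta\sigma^\dagger\sigma+\tfrac12\big(\Omega(t)\sigma^\dagger+\bar\Omega(t)\sigma\big)+i\big[\big(\beta b^\dagger(t)+\alpha b^\dagger(t-\tau)\big)\sigma-\text{h.c.}\big].\tag{1}
$$

Here $\beta=\sqrt{\gamma_L}$, $\alpha=\sqrt{\gamma_R}\,e^{i\phi}$ and $\gamma=\gamma_L+\gamma_R$, with $\gamma_L,\gamma_R,\tau>0$. This is the flat-band model simulated in [1, 7]. The drive $\Omega$ is any bounded measurable complex function.

The *reservoir* at time $t$ consists of the atom and the modes in $[t-\tau,t]$, with no cutoff on photon number. Later modes are in vacuum, and earlier modes are output. The reservoir evolves from time $s$ to time $t$ by a quantum channel $\Phi^\Omega_{t,s}$. We measure its memory by the trace-norm contraction coefficient [16],

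$$
\eta(\Omega;s,t)=\sup_{\rho,\rho'}\tfrac12\big\|\Phi^\Omega_{t,s}(\rho)-\Phi^\Omega_{t,s}(\rho')\big\|_1 ,
$$

where the supremum runs over all reservoir states. The channel contracts Hermitian traceless operators by the factor $\eta$, so $\eta$ is submultiplicative over consecutive intervals.

Linearizing the atom gives a delay equation with characteristic equation $s+i\Delta+\gamma/2+\bar\alpha\beta e^{-s\tau}=0$. Since $|\alpha\beta|\le\gamma/2$, every root has negative real part except at the *dark point*,

$$
\gamma_L=\gamma_R,\qquad \phi-\Delta\tau\equiv\pi\pmod{2\pi}.\tag{2}
$$

There the undriven device has, besides its ground state $|0\rangle=|g,\mathrm{vac}\rangle$, a bound state that emits nothing [6, 14]:

$$
|B\rangle\propto|e,\mathrm{vac}\rangle+\beta\int_{-\tau}^0e^{-i\Delta s}\,b^\dagger(s)\,ds\,|0\rangle .\tag{3}
$$

### 2.2 Forgetting at every drive strength

**Theorem 1 (Echo-state property).** *Suppose the device is not at the dark point. For every $\Omega_{\max}<\infty$ there are $C,c>0$ such that*

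$$
\eta(\Omega;s,t)\le Ce^{-c(t-s)}
$$

*for all $s\le t$ and all drives with $|\Omega|\le\Omega_{\max}$.*

No parameter is assumed small, and the drive may be chosen adversarially.

**Corollary 1 (Fading memory and Volterra series).** *Away from the dark point, each bounded drive on $(-\infty,0]$ determines one reservoir state $\rho[\Omega]$ at time $0$, independent of the state in the remote past. For drives bounded by $\Omega_{\max}$,*

$$
\|\rho[\Omega]-\rho[\Omega']\|_1\le C\int_{-\infty}^0e^{ct}\,|\Omega(t)-\Omega'(t)|\,dt .
$$

*The Volterra series of $\rho[\Omega+w]$ in $w$ converges in trace norm for $\|w\|_\infty<c/C$. Near zero drive, $\langle\sigma\rangle$ equals the linear delay response up to $O(\|\Omega\|_\infty^3)$, uniformly in time.*

The constants come from a compactness argument and are not explicit. Their dependence on $\Omega_{\max}$ cannot be removed.

**Proposition 1 (No drive-independent rate).** *If $\gamma_L=\gamma_R$, then for every $\phi$, $\Delta$ and $t$, the supremum of $\eta(\Omega;0,t)$ over all bounded drives is $1$.*

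Linear stability therefore guarantees forgetting, but the linear stability margin does not set its rate.

### 2.3 The dark point: input energy as the clock

Now encode an input sequence by

$$
\Omega(t)=u_k\,m(t-kT),\qquad kT\le t<(k+1)T,\qquad u_k\in\mathbb C,\quad |u_k|\le1 .
$$

The period $T$ and the bounded nonzero pulse $m$ are fixed but arbitrary. The on/off encoding of [1] is a special case.

**Theorem 2 (Forgetting at the dark point).** *At the dark point there are $C,c>0$ such that, for all inputs and all $n$,*

$$
1-CE\;\le\;\eta(\Omega;0,nT)\;\le\;Ce^{-cE},\qquad E=\sum_{k=0}^{n-1}|u_k|^2 .
$$

*Hence $\eta(\Omega;s,t)\to0$ as $t\to\infty$ for every $s\ge0$ if and only if $\sum_{k\ge0}|u_k|^2=\infty$.*

The linearized device never forgets at this point, whatever the input. The saturable device, under inputs of constant modulus $\varepsilon$, has a memory half-life of order $\varepsilon^{-2}$ symbols.

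**Corollary 2 (Unique steady state).** *For all parameters, a nonzero bounded periodic drive has exactly one reservoir trajectory with the same period. It attracts every initial state exponentially. For a constant drive it is stationary.*

## 3 Discussion

A classical delay node is useful as a reservoir only below its instability thresholds. The two-level atom has no such threshold. Bistability and subharmonic response of its state are excluded at every drive strength, and the Rabi oscillations of [4] must eventually decay.

Theorem 2 gives saturation a second role in addition to supplying nonlinearity. At the dark point it supplies the dissipation, and the input amplitude sets the memory length. The process used in the proof, a drive ejecting the trapped excitation as one of two photons, is the counterpart of the multiphoton capture found by Calajò et al. [15].

Two questions remain open. One is how fast the worst-case memory time grows with $\Omega_{\max}$. The other is what happens with more coupling points, where several bound states can coexist [20].

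## 4 Methods

### 4.1 Time-ordered amplitudes

On a time interval of length at most $\tau$, the modes $b(t)$ and $b(t-\tau)$ are independent noises. There Eq. (1) is a Hudson–Parthasarathy equation with bounded coefficients, which has a unique, strongly continuous, unitary solution [17]. Composition defines the propagator $W_{t,s}$ on longer intervals. Put $W_t=W_{t,0}$ and $\sigma(t)=W_t^\dagger\sigma W_t$, and define $\sigma_z(t)$ likewise from $\sigma_z=[\sigma^\dagger,\sigma]$.

Let $\Psi$ be a purification of the initial reservoir state, tensored with the vacuum of the future modes. Introduce commuting symbols $x_t$, $t\ge0$, with $x_t^2=0$. Define

$$
\Psi[x_{t_1}\cdots x_{t_k}]=\sigma(t_k)\cdots\sigma(t_1)\Psi,\qquad t_1\le\dots\le t_k ,
$$

and extend linearly to polynomials $p$. A photon detected at time $t\ge\tau$ is represented by

$$
y_t=\alpha x_t+\beta x_{t-\tau}.
$$

Let $\mathcal Y$ be the unital algebra generated by the $y_t$.

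We use two standard identities [17, 18]. In both, $t$ is at least as late as every time in $p$.

The first is the *input–output relation*. Commute $b(s)$, $s\ge0$, to the right through $W_t\Psi[p]$. It inserts $\alpha\sigma$ at time $s+\tau$ if that time precedes $t$, inserts $\beta\sigma$ at time $s$, and then annihilates the vacuum. For almost every $s$,

$$
b(s)W_t\Psi[p]=\begin{cases}W_t\Psi[y_{s+\tau}\,p],& s<t-\tau,\\ \beta\,W_t\Psi[x_s\,p],& t-\tau<s<t.\end{cases}\tag{4}
$$

The second is the *Langevin equation* for $\sigma(t)$. Its noise term is $\sigma_z(t)$ times the annihilators of the two incident fields. The fresh field annihilates $\Psi[p]$, and the returning field acts by Eq. (4). For $t\ge\tau$, the vector $\Psi[x_tp]$ is therefore Lipschitz in $t$, and almost everywhere

$$
\frac{d}{dt}\Psi[x_tp]=-\Big(\frac\gamma2+i\Delta\Big)\Psi[x_tp]+\sigma_z(t)\Big(\frac i2\Omega(t)\Psi[p]+\bar\alpha\beta\,\Psi[x_{t-\tau}p]\Big).\tag{5}
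$$

With $\sigma_z\sigma=-\sigma$ and $\mu=(\gamma_R-\gamma_L)/2-i\Delta$, this becomes

$$
\frac{d}{dt}\Psi[x_tp]=\mu\,\Psi[x_tp]+\sigma_z(t)\Big(\frac i2\Omega(t)\Psi[p]+\bar\alpha\,\Psi[y_tp]\Big).\tag{6}
$$

The dark condition (2) is equivalent to $\alpha e^{\mu\tau}+\beta=0$. Indeed, taking moduli gives $\gamma_Re^{\gamma_R\tau}=\gamma_Le^{\gamma_L\tau}$, which forces $\gamma_L=\gamma_R$, and the phase condition follows.

### 4.2 Logic of the proofs

The outer argument is the familiar Doeblin–Dobrushin one. After two round trips all states lie in a compact set. A failure of uniform forgetting would therefore produce two states that stay orthogonal forever.

The new step is to exclude such a pair. Conditioning on detections preserves orthogonality. The identity $x_ty_t=y_t^2/2\alpha$ shows that, after one detection, inserting $\sigma$ at the same phase of any round trip also preserves it. A limiting argument extends this to all phases. Suitable insertions then bring both states close to $|0\rangle$, which is a contradiction.

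For Theorem 2, this argument handles inputs bounded away from zero. Weak inputs are handled by counting two-photon emissions, each of which approximately resets the reservoir.

---

# Supplementary Information

## S.1 Compactness and Supports

Fix a bound $\Omega_{\max}$. The drives obeying it form a compact metrizable set in the weak-$*$ topology of $L^\infty[0,\infty)$.

**Lemma 1 (Continuity and compactness).**

*(a) $W_t$ is strongly continuous in $(\Omega,t)$. Hence $\Psi[x_{t_1}\cdots x_{t_k}]$ is jointly continuous in $\Omega$, $\Psi$ and the times.*

*(b) There is a trace-norm compact set $\mathcal C$ of states, of bounded mean excitation number, that contains $\Phi^\Omega_{t,s}(\rho)$ for all $\Omega$, all $\rho$ and all $t\ge s+2\tau$.*

*Proof.* (a) Expand $W_t\xi$ in a Dyson series about the undriven evolution. The $k$-th term has norm at most $(\Omega_{\max}t)^k\|\xi\|/k!$. It integrates fixed continuous vector-valued functions against tensor products of $\Omega$ and $\bar\Omega$. These products converge weak-$*$ when $\Omega$ does, so the integrals converge in norm, locally uniformly in $t$.

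(b) It suffices to take $s=0$ and $t=2\tau$. By Eq. (4), $b(s')W_{2\tau}\Psi=\beta W_{2\tau}\sigma(s')\Psi$ for $s'\in[\tau,2\tau]$. By Eq. (5), this function and its derivative are bounded independently of $\rho$ and $\Omega$.

Thus the second quantization of the Neumann operator $1-\partial^2$ on the loop has bounded mean. That operator dominates the photon number and has compact resolvent. States in which its mean obeys a fixed bound form a compact set. ∎

When taking limits we purify $\rho$ by $\rho^{1/2}$. This choice is continuous because $\|\rho^{1/2}-\rho'^{1/2}\|_2^2\le\|\rho-\rho'\|_1$ [21].

Write $S_t(\xi)$ for the support of the reduced state of $W_t\xi$ on the reservoir at time $t$.

**Lemma 2 (Detections do not enlarge supports).** *If $q\in\mathcal Y$, then $S_t(\Psi[qp])\subseteq S_t(\Psi[p])$ for all large $t$. In particular, $\Psi[p]=0$ implies $\Psi[qp]=0$.*

*Proof.* The reservoir projection onto $S_t(\Psi[p])^\perp$ annihilates $W_t\Psi[p]$ and commutes with the output modes. By Eq. (4), it annihilates $W_t\Psi[y_sp]$ for almost every $s\in[\tau,t]$, and so for every such $s$ by continuity. Iterate and take linear combinations. ∎

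Call $\Psi[p]$ and $\Psi'[p']$, evolving under the same drive, *separated* if their supports are orthogonal at all large times. After the last time in $p$ and $p'$, their reduced states evolve by the same channel. Channels do not increase trace distance, so separated vectors have orthogonal supports from that last time on.

## S.2 Proof of the Echo-State Property

The *phase* of a time is its class in $\mathbb R/\tau\mathbb Z$.

### S.2.1 Silence forces the drive to vanish

**Lemma 3.** *Let $\Psi\ne0$ and let $I$ be an open set of phases. If $\Psi[y_t]=0$ for all $t\ge\tau$ with phase in $I$, then $\Omega(t)=0$ for almost all such $t$.*

*Proof.* We may take $I$ to be an interval in $(0,\tau)$. Put $r=-\beta/\alpha$ and $A_j(s)=r^{-j}\sigma(s+j\tau)$ for $j\ge1$ and $s\in I$. By hypothesis, $f(s)=A_j(s)\Psi$ does not depend on $j$.

Fix $i<j$. The polynomial $d(s)=r^{-j}x_{s+j\tau}-r^{-i}x_{s+i\tau}$ is a linear combination of the $y_t$, and $\Psi[d(s)]=0$. Lemma 2 gives $\Psi[d(s')d(s)]=0$. For $s<s'$ in $I$, two of the four time-ordered terms cancel, leaving

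$$
A_i(s')f(s)=A_j(s)f(s').
$$

Since $\sigma^2=0$, we also have $A_i(s')f(s')=A_j(s)f(s)=0$. Therefore

$$
\big(A_i(s')+A_j(s)\big)\big(f(s')-f(s)\big)=0 .
$$

The function $f$ is Lipschitz. Dividing by $s'-s$ and letting $s'\downarrow s$ gives $(A_i(s)+A_j(s))f'(s)=0$ almost everywhere. Using the three pairs among any three indices, we obtain $A_j(s)f'(s)=0$ for every $j$.

At the times in question, Eq. (6) reads

$$
\frac{d}{dt}\sigma(t)\Psi=\mu\,\sigma(t)\Psi+\frac i2\Omega(t)\sigma_z(t)\Psi .
$$

We have just shown that $\sigma(t)$ annihilates the left side. Since $\sigma\sigma_z=\sigma$, it follows that $\Omega(t)\sigma(t)\Psi=0$ almost everywhere. This settles the times where $\sigma(t)\Psi\ne0$.

On the set where $\sigma(t)\Psi=0$, its derivative vanishes almost everywhere. There $\Omega(t)\sigma_z(t)\Psi=0$, and $\Omega(t)=0$ because $\sigma_z(t)$ is unitary. ∎

### S.2.2 Emptying the loop

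**Lemma 4.** *Let $\Psi\ne0$ and $t_0\ge\tau$. There is a monomial $q$ with all times in $[t_0,t_0+\tau]$ such that $\Psi[q]\neq0$ and its normalized reservoir state $\rho$ at time $t_0+\tau$ satisfies $\langle0|\rho|0\rangle>1/2$.*

*Proof.* Fix $t_1\le\dots\le t_k$ in the interval. Let $M_i$ be the supremum of $\|\Psi[x_{t_i}\cdots x_{t_1}p]\|$ over monomials $p$ with times at most $t_0$. Then $M_1\le\|\Psi\|$.

The vector $\Psi[x_tx_{t_i}\cdots x_{t_1}p]$ vanishes at $t=t_i$. Integrate Eq. (5) from $t_i$ to $t_{i+1}$. Since $t-\tau\le t_0$, the factor $x_{t-\tau}$ can be absorbed into $p$. Hence

$$
M_{i+1}\le\Lambda\,(t_{i+1}-t_i)\,M_i,\qquad\Lambda=\Omega_{\max}/2+|\alpha\beta| .
$$

By the arithmetic–geometric mean inequality, every monomial of degree $k\ge2$ in the interval satisfies

$$
\|\Psi[q]\|\le\Big(\frac{\Lambda\tau}{k-1}\Big)^{k-1}\|\Psi\| .
$$

For any $R>0$, the quantity $R^{\deg q}\|\Psi[q]\|$ therefore attains a positive maximum over these monomials, with $q=1$ allowed. At a maximizer, $\|\Psi[x_tq]\|\le\|\Psi[q]\|/R$ throughout the interval. By Eq. (4), the mean excitation number of $\rho$ is at most $(1+\gamma_L\tau)/R^2$. Take $R$ large. ∎

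### S.2.3 Rigidity of perfect memory

**Proposition 2.** *Suppose two reservoir states remain orthogonal for all $t\ge0$ under a bounded drive. Then the device is at the dark point and $\Omega=0$ almost everywhere on $[\tau,\infty)$.*

*Proof.* Let $\Psi,\Psi'$ purify the two states, and suppose the conclusion fails.

*Step 1: collect detections.* If $t\ge\tau$ and $t'$ has the same phase as $t$, then $x_{t'}$ is a linear combination of $x_t$ and the $y$'s. Moreover,

$$
x_ty_t=\beta x_tx_{t-\tau}=y_t^2/2\alpha .
$$

Hence

$$
x_{t'}\,y_t\in\mathcal Y\,y_t .\tag{7}
$$

Enumerate a countable base $I_1,I_2,\dots$ of open arcs of phases, and set $\pi_0=1$. If some $t\ge\tau$ with phase in $I_k$ satisfies $\Psi[y_t\pi_{k-1}]\ne0$, choose one and set $\pi_k=y_t\pi_{k-1}$. Otherwise set $\pi_k=\pi_{k-1}$. In either case $\pi_k\in\mathcal Y$ and $\Psi[\pi_k]\ne0$.

Let $Z$ be the set of chosen phases, and let $q$ be a monomial with phases in $Z$. The following hold for all $k$ beyond a threshold that depends only on the phases involved.

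- (i) $q\pi_k\in\mathcal Y\pi_k$. This follows from Eq. (7).
- (ii) $\Psi[y_tq\pi_k]=0$ if $t\ge\tau$ has phase outside the closure $\bar Z$. To see this, choose an arc $I_l$ that contains this phase and misses $\bar Z$. No detection was chosen at stage $l$, so $\Psi[y_t\pi_{l-1}]=0$. Now apply (i) and Lemma 2.

Construct $\pi'_k$ and $Z'$ from $\Psi'$ in the same way.

*Step 2: pass to a limit.* Choose integers $n_k$ such that $n_k\tau-2\tau$ is positive and exceeds every time in $\pi_k$ and $\pi_k'$. The normalized reservoir states of $\Psi[\pi_k]$ and $\Psi'[\pi'_k]$ at time $n_k\tau$ lie in $\mathcal C$. Along a subsequence they converge, and the drives $\Omega(\cdot+n_k\tau)$ converge to some $\hat\Omega$. Let $\Xi,\Xi'$ purify the limit states and evolve under $\hat\Omega$.

We claim that, for monomials $q,q'$ with positive times and phases in $\bar Z,\bar Z'$ respectively,

$$
\Xi[q]\text{ and }\Xi'[q']\text{ are separated},\tag{8}
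$$

$$
\Xi[y_tq]=0\quad\text{for all }t\ge\tau\text{ with phase outside }\bar Z,\tag{9}
$$

and that Eq. (9) also holds for the primed objects.

First take phases in $Z$ and $Z'$. Shifts by $n_k\tau$ preserve phases. By (i), (ii) and Lemma 2, both claims hold for the system restarted at $n_k\tau$ when $k$ is large.

At each fixed time after the insertions, Eq. (8) says that two reduced states satisfy $\operatorname{Tr}\rho\rho'=0$. This condition and Eq. (9) pass to the limit by Lemma 1(a). Continuity in the insertion times extends them to $\bar Z$ and $\bar Z'$.

*Step 3: reach every phase.* Let $q$ be any monomial with times at least $3\tau$. We show that $\Xi[q]$ is a scalar multiple of some $\Xi[\tilde q]$, where $\tilde q$ has phases in $\bar Z$ and times between $2\tau$ and the last time of $q$.

Suppose $Z\ne\emptyset$, and use induction on the degree. Write $q=x_tq_1$ with $t$ the latest time. Then $\Xi[q]=\sigma(t)\Xi[q_1]$ is a multiple of $\Xi[x_t\tilde q_1]$. If $t$ has phase in $\bar Z$, we are done.

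Otherwise let $t_-$ be the last earlier time with phase in $\bar Z$. Then $t_-\ge2\tau$, and no time in $\tilde q_1$ exceeds $t_-$. On $(t_-,t]$, Eq. (9) and Lemma 3 give $\hat\Omega=0$ almost everywhere, and Eq. (9) removes the last term of Eq. (6). Thus

$$
\Xi[x_t\tilde q_1]=e^{\mu(t-t_-)}\,\Xi[x_{t_-}\tilde q_1].
$$

Suppose instead that $Z=\emptyset$. Then $\Psi[y_t]=0$ for all $t\ge\tau$, so $\Omega=0$ almost everywhere on $[\tau,\infty)$ by Lemma 3. Since the conclusion is assumed to fail, the device is not at the dark point. Equations (6) and (9) give $\sigma(t)\Xi=e^{\mu(t-\tau)}\sigma(\tau)\Xi$ for $t\ge\tau$, and

$$
0=\Xi[y_{2\tau}]=(\alpha e^{\mu\tau}+\beta)\,\sigma(\tau)\Xi .
$$

Hence $\sigma(t)\Xi=0$ for $t\ge\tau$. Every nonconstant $q$ under consideration then has $\Xi[q]=0$, and the claim holds.

The same argument applies to $\Xi'$.

*Step 4: contradiction.* By Step 3 and Eq. (8), $\Xi[q]$ and $\Xi'[q']$ are separated for all monomials with times in $[3\tau,4\tau]$. Their reservoir states at time $4\tau$ are therefore orthogonal. Lemma 4 lets us choose both to have weight greater than $1/2$ on $|0\rangle$. Orthogonal states cannot do this. ∎

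### S.2.4 Proof of Theorem 1

Suppose $\sup_\Omega\eta(\Omega;0,t)=1$ for every $t$. Choose drives $\Omega_n$ and pairs of initial states whose trace distance at time $n$ is at least $1-1/n$. The same bound holds at all earlier times.

At time $2\tau$ these pairs lie in $\mathcal C$. By Lemma 1, a subsequential limit of the pairs and the shifted drives gives two states that remain orthogonal forever. This contradicts Proposition 2.

The supremum is therefore less than $1$ at some finite time. Time-translation invariance and submultiplicativity give the exponential bound. ∎

## S.3 Forgetting at the Dark Point

Pass to the frame of the atom, so that $\Delta=\mu=0$ and $\alpha=-\beta$. This only multiplies $m(t)$ by $e^{i\Delta t}$ and each $u_k$ by a phase. Below, $C$ and $c$ denote positive constants that depend only on the device, $T$ and $m$.

Let $D=\operatorname{span}\{|0\rangle,|B\rangle\}$, and let $Q$ project onto $D^\perp$. Let $N$ be the reservoir excitation number, and let $Q_3$ project onto $N\ge3$. The undriven propagator $W^0$ conserves $N$ plus the number of emitted photons.

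### S.3.1 Relaxation to the dark subspace

**Lemma 5.** *Without drive, $\operatorname{Tr}[Q\,\Phi^0_{t,0}(\rho)]\le Ce^{-ct}\operatorname{Tr}[Q\rho]$.*

*Proof.* We use $N$ as a Lyapunov function, in the spirit of [19]. Let $G_t$ be the image of $Q$ under the dual of $\Phi^0_{t,0}$. Since $D$ is invariant, $0\le G_t\le\|G_t\|Q$. Thus $G_t$ decreases in $t$ and $\|G_t\|$ is submultiplicative. It suffices to show that $\|G_t\|<1$ for some $t$.

If not, Lemma 1 shows that the states in $\mathcal C$ that stay orthogonal to $D$ forever form a nonempty compact set. Choose one that minimizes the lower semicontinuous function $\operatorname{Tr}N\rho$. Evolution for any time at least $2\tau$ preserves the set, so this state emits nothing.

Equation (6) then makes $\sigma(t)\Psi$ constant for $t\ge\tau$. Hence $\sigma(t')\sigma(t)\Psi=\sigma(t')^2\Psi=0$ for $t'\ge t\ge\tau$. By Eq. (4), the state at time $2\tau$ has at most one excitation, with the profile (3). It is supported in $D$, which is a contradiction. ∎

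With the drive on, put $a(t)=\|QW_t\Psi\|$ and $a_3(t)=\|Q_3W_t\Psi\|$ for a unit vector $\Psi$. Let $V=(\Omega\sigma^\dagger+\bar\Omega\sigma)/2$. Duhamel's formula reads

$$
W_t=W^0_t-i\int_0^tW^0_{t,s}V(s)W_s\,ds .
$$

Together with Lemma 5, it gives some $\theta\in(0,1)$ such that

$$
a(t)\le C\Big(a(0)\,\theta^k+\sum_{j\le k}\theta^{k-j}|u_j|\Big),\qquad kT\le t\le(k+1)T,\tag{10}
$$

$$
a_3(kT)\le C\Big(\theta^k+\sum_{j<k}\theta^{k-j}|u_j|\sup_{[jT,(j+1)T]}a\Big).\tag{11}
$$

Equation (11) also uses $Q_3\le Q$, $Q_3W^0=Q_3W^0Q_3$ and $Q_3V=Q_3VQ$.

### S.3.2 The lower bound

Start in $|0\rangle$ or in $|B\rangle$, so that $a(0)=0$. States in $D$ emit nothing without drive. The amplitude for emission during symbol $k$ is therefore at most $a(kT)+C|u_k|$. Equation (10), Young's convolution inequality and a union bound show that the total emission probability is at most $\delta=CE$.

The no-emission components $v,v'$ of the two final vectors have squared norms at least $1-\delta$. The full vectors are orthogonal, so $|\langle v,v'\rangle|\le\delta$. For $\delta\le1/2$, testing with the projection onto $v$ shows that the final reservoir states have trace distance at least $1-3\delta$. For larger $\delta$ this bound is trivial. ∎

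### S.3.3 A weak drive ejects two photons

Put $\ell=\lceil\tau/T\rceil$, and consider a window of $2\ell+1$ symbols, of length $t_1=(2\ell+1)T$. Let $\Pi$ project onto the emission of at least two photons during the window.

Let $\xi$ be a reservoir vector with $N=2$, and let $\omega$ be the drive with symbols $w_{-\ell},\dots,w_\ell$. Define

$$
\Theta(\xi,w)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\Pi\,W^{\varepsilon\omega}_{t_1}\big(|B\rangle+\varepsilon\xi\big).
$$

This vector has two excitations, both emitted, so its reservoir factor is exactly $|0\rangle$.

**Lemma 6.** *For each $K$ there is $\kappa>0$ such that $\|\Theta(\xi,w)\|\ge\kappa$ whenever $\|\xi\|\le K$, all $|w_j|\le K$, and $|w_0|=1$.*

*Proof.* The map $\Theta$ is bounded and real-linear, and the constraint set is weakly compact. It therefore suffices to show that $\Theta=0$ forces $w_0=0$.

Let $\chi(t',t)$ be the coefficient of $\varepsilon$ in the vacuum component of $\Psi[x_{t'}x_t]$, where $\Psi=|B\rangle+\varepsilon\xi$ and the drive is $\varepsilon\omega$. The function $\chi$ is continuous, symmetric and zero on the diagonal. Put $\lambda=\langle e,\mathrm{vac}|B\rangle\ne0$. At first order in $\varepsilon$, Eq. (6) gives

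$$
\partial_{t'}\chi(t',t)=-\frac\gamma2\big(\chi(t',t)-\chi(t'-\tau,t)\big)-\frac{i\lambda}{2}\omega(t'),\qquad t'\ge\max(t,\tau).\tag{12}
$$

Put $h(t',t)=\chi(t',t)-\chi(t',t-\tau)$. By Eq. (4), $\Theta=0$ implies

$$
h(t',t)=h(t'-\tau,t),\qquad t,t'\in[\tau,t_1].\tag{13}
$$

At $t'=t$ this gives $\chi(t,t-\tau)=0$, so $h(t,t)=0$. Equations (12) and (13) give $\partial_{t'}h=0$ for $t'\ge t$. If $\tau\le t\le t_1-\tau$, then $h(\cdot,t)$ vanishes on a full period, and hence everywhere.

By symmetry, $\chi$ is now $\tau$-periodic in each variable on $[0,t_1-\tau]^2$. The bracket in Eq. (12) vanishes for $t'\in[\tau,t_1-\tau]$, and periodicity in $t$ removes the restriction $t'\ge t$. Consequently

$$
\chi(t',t)=-\frac{i\lambda}{2}\int_t^{t'}\omega(s)\,ds\qquad\text{on }[\tau,t_1-\tau]^2 .
$$

The left side is symmetric and the right side is antisymmetric. Thus $\omega=0$ almost everywhere on $[\tau,t_1-\tau]$, which contains the central symbol. ∎

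### S.3.4 Contraction under weak inputs

**Lemma 7.** *There are $\varepsilon,E_0,\delta_0>0$ such that $\eta\le1-\delta_0$ over every stretch of symbols with all $|u_j|\le\varepsilon$ and energy $E\in[E_0,E_0+1]$.*

*Proof.* Index the stretch by $0,\dots,n-1$. All constants below are independent of $\varepsilon\le1$ and of $E$.

*Step 1: select symbols.* Put $e_k=\sum_j\theta^{|k-j|}|u_j|$. Young's inequality gives $\sum_ke_k^2\le C_\theta^2E$. Call $k$ *good* if

$$
\ell\le k<n-\ell,\qquad e_k\le2C_\theta|u_k|,\qquad\theta^k\le|u_k|^2 .
$$

The other symbols carry energy at most $E/4+C$. For $E_0$ large, the good symbols in some residue class modulo $2\ell+1$ therefore carry energy at least $1$.

Select these symbols. The windows centred on them are disjoint. Let $\Pi_k$ be the corresponding two-photon projections.

*Step 2: estimate the state in a window.* At the start of a selected window, Eqs. (10) and (11) give

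$$
a\le C|u_k|,\qquad a_3\le C\big(\theta^k+\varepsilon k\theta^k+\varepsilon e_k\big)\le C\varepsilon|u_k| .
$$

Every symbol in the window has modulus at most $C|u_k|$. Write the $D$-component of the vector at the start of the window as $|0\rangle\otimes v_0+|B\rangle\otimes v_B$.

Expand the window propagator to first order in the drive. Up to an error $O(\varepsilon|u_k|)$, only two terms survive $\Pi_k$. They are the undriven evolution of the $N=2$ component and one drive excitation of $|B\rangle\otimes v_B$. At the end $t$ of the window, therefore,

$$
\Pi_kW_t\Psi=|0\rangle\otimes v+O(\varepsilon|u_k|).\tag{14}
$$

If $\|v_B\|\ge1/4$, contract the leading term with $v_B/\|v_B\|$. The result is $\|v_B\|\,|u_k|\,\Theta(\xi,w)$, with $\xi$ and $w$ bounded by constants and $|w_0|=1$. Lemma 6 gives $\|v\|\ge c|u_k|$.

*Step 3: bound the error of the best test.* Take any two initial states, purified by $\Psi,\Psi'$, and let $1-\delta$ be their final trace distance. There are complementary projections $P,P'$ on the final reservoir with

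$$
\langle P\rangle_\Psi+\langle P'\rangle_{\Psi'}=\delta .
$$

Pull them back, by the dual channel, to the end of a selected window. The resulting positive operators sum to the identity, so one has expectation at least $1/2$ in $|0\rangle$. Suppose it is the pullback $P_k$ of $P$; the other case is symmetric.

If $\|v_B\|<1/4$ for $\Psi$, then

$$
\sqrt\delta\ge\|P_k^{1/2}W_t\Psi\|\ge\sqrt{15/32}-1/4-O(\varepsilon).
$$

For small $\varepsilon$ this gives $\delta\ge1/9$, and we are done. Otherwise Eq. (14) gives $\|P_k^{1/2}\Pi_kW_t\Psi\|\ge c|u_k|$ for small $\varepsilon$. We may thus assume that every selected $k$ satisfies

$$
\langle\Pi_kP\rangle_\Psi+\langle\Pi_kP'\rangle_{\Psi'}\ge c|u_k|^2 .\tag{15}
$$

*Step 4: sum over windows.* Let $X=\sum_k\Pi_k$, a sum of commuting output projections. From any initial state, Eq. (10) gives $\langle\Pi_k\rangle\le C(\theta^k+e_k)^2$. Hence $\langle X\rangle\le C(1+E)$.

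Conditioning on $\Pi_k$ leaves another reservoir state, to which the same bound applies for the later windows. It follows that $\langle X^2\rangle\le C(1+E)^2$. Summing Eq. (15) and applying Cauchy–Schwarz gives

$$
c\le\langle XP\rangle_\Psi+\langle XP'\rangle_{\Psi'}\le C(1+E)\sqrt\delta .
$$

Since $E\le E_0+1$, this bounds $\delta$ below by a positive constant. ∎

### S.3.5 The upper bound

Fix $\varepsilon$ from Lemma 7. Repeat the argument of Sec. S.2.4 over the compact set of inputs with $|u_{j_0}|\ge\varepsilon$, where $j_0=\lceil3\tau/T\rceil$. After the shift by $2\tau$, every limit drive is still nonzero on $[\tau,\infty)$, so Proposition 2 again gives a contradiction.

Hence there are $L$ and $\eta_1<1$ with the following property. Any stretch containing a symbol of modulus at least $\varepsilon$, at least $L$ places from both ends, has $\eta\le\eta_1$.

Now take a stretch of energy at least $E_0+2L$, and remove $L$ symbols from each end. The remainder either contains a symbol of modulus at least $\varepsilon$ or contains a stretch covered by Lemma 7. In both cases the original stretch has

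$$
\eta\le\max(\eta_1,1-\delta_0)<1 .
$$

A sequence of energy $E$ contains at least $E/(E_0+2L+1)-1$ disjoint stretches of this kind. Submultiplicativity gives $\eta\le Ce^{-cE}$.

If $\sum_k|u_k|^2$ diverges, this bound gives forgetting from every starting time. If the sum converges, the lower bound keeps $\eta\ge1/2$ from any sufficiently late start. This proves Theorem 2. ∎

## S.4 Proofs of the Consequences

*Proof of Corollary 1.* By Theorem 1, $\Phi^\Omega_{0,s}(\rho_s)$ converges as $s\to-\infty$, to a limit independent of the states $\rho_s$. Put

$$
\mathcal K_t=-\tfrac i2\big[w(t)\sigma^\dagger+\bar w(t)\sigma,\ \cdot\ \big].
$$

This map sends Hermitian operators to Hermitian traceless ones, with norm at most $|w(t)|$. Writing $\rho_t$ for the limiting state at time $t$, Duhamel's formula gives

$$
\rho[\Omega+w]-\rho[\Omega]=\int_{-\infty}^0\Phi^\Omega_{0,t}\,\mathcal K_t\,\rho_t[\Omega+w]\,dt .
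$$

Theorem 1 now yields the Lipschitz bound. On iteration, the term of order $n$ and the remainder of order $n$ are each bounded by $(C\|w\|_\infty/c)^n$.

About zero drive, the first-order term of $\langle\sigma\rangle$ solves the linear delay equation by Eq. (5). The second-order term vanishes because excitation parity reverses both $\Omega$ and $\sigma$. ∎

*Proof of Corollary 2.* By Theorem 1 or Theorem 2, some power of the one-period channel is a strict contraction on the complete metric space of states. The channel therefore has a unique, exponentially attracting fixed point. For a constant drive, the channels for all durations commute, so they all fix this state. ∎

*Proof of Proposition 1.* Choose $\Delta'<\Delta$ with $\phi-\Delta'\tau\equiv\pi$. Take $\Omega(s)=Ae^{-i\nu s}$ with $A^2=2\nu(\Delta-\Delta')$, and let $\nu\to\infty$.

In the frame rotating at $\nu$, the atomic Hamiltonian is $(\Delta-\nu)\sigma^\dagger\sigma+A(\sigma+\sigma^\dagger)/2$. Its mixing angle tends to zero, and its level splitting is $\Delta'-\nu+o(1)$. In the original frame, the atomic propagator therefore converges to $e^{-i\Delta'\sigma^\dagger\sigma s}$, up to a scalar phase and uniformly on $[0,t]$. This is the usual AC Stark shift.

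In the atomic interaction picture, the bounded coefficients of the Hudson–Parthasarathy equation thus converge uniformly. Picard iteration gives strong convergence of the solutions. The limit is an undriven device at the dark point, which keeps $|0\rangle$ and its bound state orthogonal. Hence $\eta(\Omega;0,t)\to1$. ∎

## References

1. P. J. Ehlers, P. H. Nguyen, K. Sinha, N. Daigle, T. W. Sawyer, H. I. Nurdin and D. Soh, *A single atom in front of a mirror is a universal reservoir computer*, arXiv:2608.10382 (2026).
2. H. Jaeger, GMD Report 148 (2001).
3. K. Ikeda, Opt. Commun. **30**, 257 (1979).
4. A. L. Grimsmo, Phys. Rev. Lett. **115**, 060402 (2015).
5. N. Német, S. Parkins, V. Canela and A. Carmele, arXiv:2006.11535 (2020).
6. U. Dorner and P. Zoller, Phys. Rev. A **66**, 023816 (2002).
7. H. Pichler and P. Zoller, Phys. Rev. Lett. **116**, 093601 (2016).
8. A. Ask and G. Johansson, Phys. Rev. Lett. **128**, 083603 (2022).
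9. C.-Y. Chen et al., arXiv:2603.28004 (2026).
10. J. Chen and H. I. Nurdin, Quantum Inf. Process. **18**, 198 (2019).
11. R. Martínez-Peña and J.-P. Ortega, Phys. Rev. E **107**, 035306 (2023).
12. A. Frigerio, Commun. Math. Phys. **63**, 269 (1978).
13. S. J. Whalen, A. L. Grimsmo and H. J. Carmichael, Quantum Sci. Technol. **2**, 044008 (2017).
14. T. Tufarelli, F. Ciccarello and M. S. Kim, Phys. Rev. A **87**, 013820 (2013).
15. G. Calajò, Y.-L. L. Fang, H. U. Baranger and F. Ciccarello, Phys. Rev. Lett. **122**, 073601 (2019).
16. M. B. Ruskai, Rev. Math. Phys. **6**, 1147 (1994).
17. R. L. Hudson and K. R. Parthasarathy, Commun. Math. Phys. **93**, 301 (1984).
18. C. W. Gardiner and M. J. Collett, Phys. Rev. A **31**, 3761 (1985).
19. D. Burgarth and V. Giovannetti, New J. Phys. **9**, 150 (2007).
20. L. Guo, A. F. Kockum, F. Marquardt and G. Johansson, Phys. Rev. Research **2**, 043014 (2020).
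21. R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970).
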